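# Deterministic rank revealing QR on a 2D processor grid with bounds independent of the number of processors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic parallel algorithm that selects $k$ columns of an $m\times n$ matrix of rank at least $k$, stored in $\bar m\times\bar n$ blocks on a grid of $P$ processors whose sides are powers of two. In exact arithmetic, the resulting QR factorization approximates every singular value within a factor $\sqrt{1+f^2k(n-k)}$, where $f$ is an absolute constant. For QR with 2D tournament pivoting (QRTP), Beaupère and Grigori state this bound with $f$ larger than $k^{\log_2P}$. We show that QRTP in fact admits no finite $f$ when the rows are partitioned. Our algorithm has the message and word counts of QRTP up to constant factors, plus $O(k\bar n)$ words.

If $\bar m+\bar n\ge kP^\varepsilon$ for a fixed $\varepsilon>0$, a variant with constant $f$ uses $O(\log P)$ messages and $O(k(\bar m+\bar n))$ words. For $k\ge3$, $\bar m,\bar n\ge4k$, and grids with at least two rows and two columns, both counts are optimal among deterministic algorithms with a fixed communication schedule and semialgebraic local operations.

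## 1 Introduction

This paper concerns the rank-$k$ approximation of a distributed matrix $A\in\mathbb R^{m\times n}$ from $k$ of its columns. If a permutation $\Pi$ moves these columns to the front, the factorization

$$A\Pi=\begin{bmatrix}Q_1&Q_2\end{bmatrix}\begin{bmatrix}R_{11}&R_{12}\\&R_{22}\end{bmatrix},\qquad R_{11}\in\mathbb R^{k\times k},\tag{1}$$

gives the approximation $Q_1Q_1^TA$. The factorization is called spectrum preserving and a kernel approximation when, for $1\le i\le k$ and $1\le j\le\min(m,n)-k$,

$$\sigma_i(A)\le\sqrt{1+f^2k(n-k)}\;\sigma_i(R_{11}),\qquad \sigma_j(R_{22})\le\sqrt{1+f^2k(n-k)}\;\sigma_{k+j}(A).\tag{2}$$

The reverse inequalities hold with factor 1 by interlacing.

The strong rank revealing QR factorization (strong RRQR) of Gu and Eisenstat [15] attains (2) for any $f>1$, but communicates at every pivot. The tournament pivoting of Demmel, Grigori, Gu and Xiang [10] needs only one reduction over blocks of columns. Its bound on $f$ grows by a factor of order $k$ at each level of the tree.

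Beaupère and Grigori [4] consider a $P_r\times P_c$ grid of $P$ processors, each holding a block of size $\bar m\times\bar n=(m/P_r)\times(n/P_c)$. Their algorithm QRTP uses $(1+\log P_r)\log P$ messages and $\Theta(k\bar m\log P_c+k^2\log P_r\log P)$ words. Their main result is (2) with $f$ replaced by

$$f_{TP}=\sqrt P\,P_r\,k^{\log P}f^{\log P+1}.$$

Other work addresses related problems. The strong RRQR algorithms of [12, 14] are randomized. The deterministic guarantees of [9] concern sequential pivoting on a matrix with orthonormal rows. The distributed column selection of [6] returns more than $k$ columns and controls the Frobenius error. The deterministic weighted column samples of [7] can be merged along a tree, but their errors multiply, so the usual analysis needs samples larger by a power of $\log P$.

We introduce QR with weighted pivoting (QRWP). It removes the dependence of $f$ on $P$ without multiplying the communication by any logarithmic factor. Define

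$$\rho=\|R_{11}^{-1}R_{12}\|_F^2+\|R_{11}^{-1}\|_F^2\,\|R_{22}\|_F^2 .$$

**Theorem 1.** *Let $P_r,P_c$ be powers of two, $P=P_rP_c\ge2$, and $1\le k\le\operatorname{rank}A$. There are deterministic algorithms that, in exact arithmetic and with polynomially many local operations and local SVDs, compute $\Pi$, $Q_1$ and $[R_{11}\ R_{12}]$ such that $\rho\le f^2k(n-k)$ and (2) holds, with the following parameters.*

*(a) For all block sizes, $f$ is an absolute constant, and*

$$\#\text{messages}=O\big((1+\log P_r)(1+\log P_c)\big),$$
$$\#\text{words}=O\big(k\bar n+k\bar m\log P_c+k^2(1+\log P_r)\log P\big).$$

*(b) If $0<\varepsilon\le1$ and $\bar m+\bar n\ge kP^\varepsilon$, then $f=2^{O(1/\varepsilon)}$ and, with constants depending only on $\varepsilon$,*

$$\#\text{messages}=O(\log P),\qquad \#\text{words}=O\big(k(\bar m+\bar n)\big).$$

The only cost in (a) beyond the order of QRTP is the term $k\bar n$. Some change is necessary: the bound stated in [4] fails already for $k=P_r=2$ (Proposition 1). Theorem 4 shows, under the restrictions given in the abstract, that the term $k\bar n$ is unavoidable and that both counts in (b) are optimal.

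These results concern accuracy and communication. Our constants are large, and our local arithmetic exceeds that of QRTP. The bound on $\rho$ is the mean square form of the entrywise condition of [15], and we do not claim the entrywise form.

Section 2 fixes notation and shows how to select $k$ columns from weighted candidates. Section 3 treats matrices partitioned by rows. Section 4 presents QRWP and proves its accuracy. Section 5 counts the communication and proves the lower bounds.

## 2 Notation and column selection from weighted candidates

### 2.1 Notation

Logarithms are in base 2, and $r=100k$ throughout.

- $T_I$ is the submatrix of $T$ with columns in $I$, and $\operatorname{vol}^2(T)=\det(T^TT)$. The vector of squared column norms of $T$ is $\gamma^2(T)$.
- The *tail* of $T$ is $t(T)=\sum_{i>k}\sigma_i^2(T)$. By Cauchy–Schwarz, for $\Gamma=T^TT$ or $\Gamma=TT^T$,
$$t(T)\ge\operatorname{tr}\Gamma-\sqrt k\,\|\Gamma\|_F.\tag{3}$$
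- A *selection* is a matrix $\Omega$ whose columns have the form $\sqrt w\,e_j$ with $w\ge0$. Thus $A\Omega$ consists of weighted columns of $A$. The *mass* of $\Omega$ is $\|\Omega\|_F^2$. Products and concatenations of selections are selections.
- A *price vector* is a vector $c\ge0$, and $|c|=\sum_jc_j$. The column $\sqrt w\,e_j$ inherits the price $wc_j$. A selection *inflates $c$ by $\kappa$* if its total price is at most $\kappa|c|$. For $c=\gamma^2(T)$ this means $\|T\Omega\|_F^2\le\kappa\|T\|_F^2$.
- $B$ *covers* $A$ if $\|YA\|_F\le\|YB\|_F$ for every orthogonal projector $Y$ whose kernel has dimension at most $k$. This is a one-sided form of projection-cost preservation [7]. Covering is transitive and is preserved by horizontal concatenation.

Inflation factors multiply under products of selections. To control $s$ price vectors at once, we control the sum of their normalizations $c/|c|$, which costs a factor $s$. A zero price vector imposes no constraint and may be replaced by a positive one.

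Communication proceeds in rounds on a schedule that does not depend on the entries of $A$. In a round, each processor sends and receives at most one message. Then #messages is the number of rounds, and #words is the sum over the rounds of the longest message length.

### 2.2 Background on strong RRQR, sparsification and sketching

The first lemma is the argument of [15, Theorem 3.2].

**Lemma 1.** *If $R_{11}$ is invertible and $\rho\le f^2k(n-k)$, then (2) holds.*

*Proof.* Let $T=R_{11}^{-1}R_{12}$ and $\alpha=\|R_{11}^{-1}\|_2\|R_{22}\|_2$, and let $R$ be the second factor in (1). If $\alpha=0$, the claim follows from $[R_{11}\ R_{12}]=R_{11}[I\ \ T]$. Otherwise,

$$R=\begin{bmatrix}R_{11}&\\&R_{22}/\alpha\end{bmatrix}\begin{bmatrix}I&T\\&\alpha I\end{bmatrix},\qquad \begin{bmatrix}\alpha R_{11}&\\&R_{22}\end{bmatrix}=R\begin{bmatrix}\alpha I&-T\\&I\end{bmatrix}.$$

Both rightmost factors have squared norm at most $1+\alpha^2+\|T\|_2^2\le1+\rho$. In both block diagonal matrices, the first block carries the $k$ largest singular values. The two identities therefore give the two inequalities in (2). □

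The next lemma restates the dual set sparsification of Boutsidis, Drineas and Magdon-Ismail, which builds on [3].

**Lemma 2** ([5, Lemma 3.6]). *Let $V$ have rank at most $s$, let $c$ be a price vector, and let $h\ge1$ be an integer. A deterministic polynomial time algorithm finds a selection $\Omega$ with at most $4sh^2$ columns that satisfies $V\Omega\Omega^TV^T\succeq VV^T$ and inflates $c$ by $4^{1/h}$.*

Indeed, for $V$ with $s$ orthonormal rows and $\ell>s$, the cited result gives at most $\ell$ columns with $V\Omega\Omega^TV^T\succeq(1-\sqrt{s/\ell})^2I$ and inflation 1. Apply it to an orthonormal basis of the row space with $\ell=4sh^2$, rescale, and use $(1-\frac1{2h})^h\ge\frac12$.

We also use the Frequent Directions sketch [13]. To *shrink* $T$, replace each $\sigma_i^2(T)$ by $\max(\sigma_i^2(T)-\sigma_r^2(T),0)$ and keep the right singular vectors. Missing singular values count as zero. The result can be stored with at most $r$ rows. Given row blocks of $B$ at the leaves of a tree, shrink each leaf. At each internal node, stack the results of the children and shrink again.

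**Lemma 3** ([13]). *The matrix $F$ obtained at the root satisfies $B^TB=F^TF+\Delta$, where $\Delta=\sum_v\Delta_v$, the matrix $\Delta_v\succeq0$ is known at node $v$, and $\|\Delta_v\|_2\le\operatorname{tr}\Delta_v/r$. In particular, with $\tau=\operatorname{tr}\Delta$,*

$$\|\Delta\|_2\le\tau/r,\qquad\sum_v\|\Delta_v\|_F\le\tau/\sqrt r .$$

*Proof.* A shrink subtracts from the Gram matrix a matrix $\Delta_v$ with eigenvalues $\min(\sigma_i^2,\sigma_r^2)$. Either it is zero or its $r$ largest eigenvalues are equal. Sum over the nodes, and use $\|\Delta_v\|_F^2\le\|\Delta_v\|_2\operatorname{tr}\Delta_v$. □

### 2.3 Selecting $k$ columns from the candidates

Both algorithms end with the following step. It is a derandomized weighted volume sampling, in the spirit of [2, 11, 18].

**Lemma 4.** *Let $\operatorname{rank}A\ge k$, let $B$ cover $A$, and let $C=A\Omega$ for a selection $\Omega$ of mass $\mu$. Suppose that*

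$$B=CX+E,\qquad\|X\|_F^2\le\theta k,\qquad\|E\|_F^2\le\theta\,t(C).\tag{4}$$

*From $\Omega$, $C^TC$, $XX^T$ and $\|E\|_F$ one can compute, deterministically in polynomial time, $k$ independent columns of $A$ for which $k+\rho\le4\theta k\mu$.*

*Proof.* If $\operatorname{rank}C<k$, then $E=0$. The projector with kernel $\operatorname{range}C$ then annihilates $B$, and hence $A$, which is impossible. So $\operatorname{rank}C\ge k$.

For $k$ independent columns $S$ of $A$, use the notation of (1) and put

$$\beta_S=\|R_{11}^{-1}\|_F^2,\qquad K_S=(A_SA_S^T)^++\beta_S(I-Q_1Q_1^T).$$

Then $\operatorname{tr}(A^TK_SA)=k+\rho$. We have $0\preceq K_S\preceq\beta_SI$, and $K_S$ equals $\beta_SI$ on a subspace of codimension $k$. Thus $K_S$ is a nonnegative combination of orthogonal projectors with kernels of dimension at most $k$. Since $B$ covers $A$,

$$k+\rho\le\operatorname{tr}(B^TK_SB)\le2\left[\operatorname{tr}(X^TC^TK_SCX)+\beta_S\|E\|_F^2\right].\tag{5}$$

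Let $\delta_i$ be the distance from column $i\in S$ to the span of $A_{S\setminus i}$, so that $\beta_S=\sum_i\delta_i^{-2}$. The squared distance from a vector $z$ to this span is $(A_S^+z)_i^2\delta_i^2+\|(I-Q_1Q_1^T)z\|^2$. Consequently,

$$z^TK_Sz=\sum_{i\in S}\frac{\operatorname{vol}^2[A_{S\setminus i},z]}{\operatorname{vol}^2A_S},\qquad\beta_S=\sum_{i\in S}\frac{\operatorname{vol}^2A_{S\setminus i}}{\operatorname{vol}^2A_S}.\tag{6}$$

Let $w_i$ be the weight of column $i$ of $C$. For sets $J,I$ of columns of $C$ with $|I|=k$, define

$$g(J)=\sum_j\operatorname{vol}^2[C_J,CXe_j]+\|E\|_F^2\operatorname{vol}^2C_J,\qquad u(I)=\sum_{i\in I}w_i\,g(I\setminus i),\qquad v(I)=\operatorname{vol}^2C_I .$$

If $v(I)>0$, then $I$ determines $k$ independent columns $S$ of $A$, and by (6) the bracket in (5) equals $u(I)/v(I)$.

Write $\mathcal E_j$ for the $j$th elementary symmetric function of the eigenvalues $\lambda_i$ of $CC^T$. By Cauchy–Binet, $\sum_Iv(I)=\mathcal E_k>0$. If $y_i$ are the right singular vectors of $C$, the same formula applied to $[C,Cx]$ gives

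$$\sum_{|J|=k-1}\operatorname{vol}^2[C_J,Cx]=\sum_i\langle x,y_i\rangle^2\lambda_i\frac{\partial\mathcal E_k}{\partial\lambda_i}\le\|x\|^2\mathcal E_k .$$

Moreover,

$$k\mathcal E_k=\sum_{|J|=k-1}\Big(\prod_{j\in J}\lambda_j\Big)\sum_{i\notin J}\lambda_i\ge t(C)\,\mathcal E_{k-1}.$$

With (4), these inequalities yield

$$\sum_Iu(I)\le\mu\sum_{|J|=k-1}g(J)\le2\theta k\mu\sum_Iv(I).$$

Now decide, one index at a time, whether it belongs to $I$. Since $u\ge0$, one of the two choices keeps $\sum v>0$ and $\sum u\le2\theta k\mu\sum v$ over the remaining sets. The final set satisfies the claim by (5).

To evaluate the restricted sums, put $Z(y)=I+C\operatorname{diag}(y)C^T$ and $y^J=\prod_{i\in J}y_i$. Then

$$\sum_Jy^J\operatorname{vol}^2C_J=\det Z(y),\qquad\sum_Jy^Jg(J)=\det Z(y)\left(\|E\|_F^2+\operatorname{tr}(C^TZ(y)^{-1}CXX^T)\right).$$

Here $C$ may be replaced by $(C^TC)^{1/2}$. Set $y_i=0$ for excluded indices, $y_i=ab$ for required indices, and $y_i=a$ for the others. Each restricted sum of $v$ or $g$ is then a coefficient of a polynomial in $a,b$, found by interpolation. A restricted sum of $u$ is a combination of restricted sums of $g$, one for each $i$. □

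If $\operatorname{rank}A<k$, our algorithms find $\operatorname{rank}C<k$ at this step and return arbitrary columns.

## 3 Weighted pivoting for 1D block row partitioned matrices

In the row tournament of [4], a column is discarded when no row block selects it. Such a column can nevertheless be essential.

**Proposition 1.** *For $k=2$, $P_r=2$, $P_c=1$, and any strong RRQR parameter $f>1$, the ratios $\sigma_2(A)/\sigma_2(R_{11})$ and $\sigma_1(R_{22})/\sigma_3(A)$ produced by QRTP are unbounded on $4\times3$ matrices.*

*Proof.* Let $0<\eta<s<1/f$ and

$$A=\left[\begin{array}{ccc}1&0&s\\0&\eta&0\\\hline1&0&-s\\0&\eta&0\end{array}\right].$$

In each block, columns $\{1,3\}$ are dependent, and the choice $\{2,3\}$ gives an entry of $R_{11}^{-1}R_{12}$ of size $1/s>f$. Both blocks must select $\{1,2\}$, so this is the output. The columns of $A$ are orthogonal, with norms $\sqrt2$, $\sqrt2\eta$ and $\sqrt2s$. Both ratios equal $s/\eta$. □

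The first ratio remains unbounded if the first two columns are duplicated so that the blocks can select disjoint sets. The gap in the proof of [4, Theorem 4] follows its equation (12). There $\tilde Q_\ell^T\tilde Q_\ell$ is treated as the identity, although $\tilde Q_\ell$ is only a block of rows of an orthogonal matrix.

Our replacement selects one set of columns for the row space of a sketch, and a second set whose tail is comparable to the error of the sketch.

**Algorithm 1** One weighted reduction for a row partitioned matrix

**Require:** $B\in\mathbb R^{m\times N}$ with row blocks at the leaves of a tree, prices $c$

1. Compute $F$, $\Delta_v$ and $\tau$ as in Lemma 3. Let the rows of $V$ be an orthonormal basis of the row space of $F$, and put $E=B(I-V^TV)$.
2. Apply Lemma 2 to $V$ with $h=1$ and prices $c$ and $\gamma^2(E)$, obtaining $\Omega_1$.
3. If $\tau>0$, find a selection $\Omega_0$ with $r$ columns that inflates $c$ by 4 and satisfies $t(B\Omega_0)\ge\tau/2$, as described below. Otherwise leave $\Omega_0$ empty.

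**Ensure:** $\Omega=\sqrt{31}\,[\Omega_0,\Omega_1]$

**Lemma 5.** *The selection $\Omega$ has at most $5r$ columns and inflates $c$ by $372$, and $B\Omega$ covers $B$. The algorithm needs $O(1)$ reductions and broadcasts of $O(kN)$ words on the tree.*

*Proof.* We first carry out step 3 by pairwise independent sampling, a standard derandomization device [17]. Put $p_j=\frac12(\Delta_{jj}/\tau+c_j/|c|)$. Take a prime $q$ between $\max(2N,r)$ and twice that number. Choose integers $\nu_j>qp_j/2$ with sum $q$, and a map $\psi:\mathbb F_q\to\{1,\dots,N\}$ taking the value $j$ exactly $\nu_j$ times.

For $(a,b)\in\mathbb F_q^2$ and $1\le s\le r$, let column $s$ of $\Omega_0$ be $\sqrt{q/(r\nu_j)}\,e_j$, where $j=\psi(a+bs)$. Each column has price at most $4|c|/r$. Similarly, each diagonal entry of $\Gamma=\Omega_0^T\Delta\Omega_0$ is at most $4\tau/r$. Let $\Gamma_v=\Omega_0^T\Delta_v\Omega_0$, write $\operatorname{off}$ for the off-diagonal part, and define

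$$\Psi(a,b)=\sum_v\left(\operatorname{tr}\Gamma_v-\sqrt k\,\|\operatorname{off}\Gamma_v\|_F\right).$$

For uniform $(a,b)$ the sampled indices are pairwise independent. Therefore $\mathbb E\operatorname{tr}\Gamma_v=\operatorname{tr}\Delta_v$ and $\mathbb E\|\operatorname{off}\Gamma_v\|_F^2=\frac{r-1}r\|\Delta_v\|_F^2$. Lemma 3 gives $\mathbb E\Psi\ge\tau(1-\sqrt{k/r})$.

Two reductions of $q$ words find a pair that attains at least this mean. The first computes $\sum_b\Psi(a,b)$ for every $a$. The second computes $\Psi(a,b)$ for the best $a$ and every $b$. For the best pair, $\Omega_0^TB^TB\Omega_0\succeq\Gamma$ and (3) give

$$t(B\Omega_0)\ge\Psi(a,b)-\sqrt k\,\frac{4\tau}{\sqrt r}\ge\tau\left(1-5\sqrt{k/r}\right)=\tau/2 .$$

Next, $\|E\|_F^2=\operatorname{tr}((I-V^TV)\Delta)\le\tau$. The selection $\Omega_1$ has at most $4r$ columns and inflates both of its price vectors by 8. Let $Y$ be an orthogonal projector with kernel of dimension at most $k$. Since $B-E=BV^TV$ and $V\Omega_1\Omega_1^TV^T\succeq I$,

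$$\|YB\|_F\le\|Y(B-E)\Omega_1\|_F+\sqrt\tau\le\|YB\Omega_1\|_F+(\sqrt8+1)\sqrt\tau .$$

By the Eckart–Young theorem, $\tau\le2t(B\Omega_0)\le2\|YB\Omega_0\|_F^2$. As $1+2(\sqrt8+1)^2<31$, Cauchy–Schwarz shows that $B\Omega$ covers $B$. The inflation is at most $31(4+8)=372$.

The communicated objects are the sketches, $V$, the diagonal of $\Delta$, $\gamma^2(E)$, the two vectors of length $q$, and the resulting choices. Each has $O(kN)$ words. □

Running this reduction on several slices of columns at once removes the logarithm from the leading word count.

**Theorem 2.** *Let $B\in\mathbb R^{m\times N}$ be partitioned by rows over $p$ processors, where $p$ is a power of two, and let all processors know $c$. With $O(\log p)$ messages and $O(kN+k^2\log^2p)$ words, they can compute a selection $\Omega$ with at most $5r$ columns that inflates $c$ by $\kappa=372^2$ and such that $B\Omega$ covers $B$.*

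*Proof.* For $p=1$, apply Lemma 5 locally. Otherwise, let $L\le p$ be the least power of two with $L\ge\log p$. Split $B$ into $L$ slices of at most $\lceil N/L\rceil$ columns, and run Algorithm 1 on all slices simultaneously.

Schedule the reductions by recursive halving [20]. In each of the first $\log L$ rounds, two partners divide their current slices equally, and each receives the data for its half. In later rounds, a message concerns only one slice. Every slice is thus reduced on a binary tree with $p$ leaves. Broadcasts reverse this schedule. The cost is $O(\log p)$ messages and

$$O\big(k\lceil N/L\rceil(L+\log p)\big)=O(kN+k\log p)$$

words.

At most $5rL$ weighted columns remain, and they cover $B$. Apply Algorithm 1 to them with their inherited prices. This costs $O(\log p)$ messages and $O(k^2L\log p)$ words. □

## 4 QR factorization with 2D weighted pivoting

A *panel* is a group of processors that stores a set of columns, partitioned by rows. Initially the panels are the $P_c$ columns of the grid. Each applies Theorem 2 to its block column with unit prices. This gives

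$$B=A\Omega_B\text{ covering }A,\qquad\|\Omega_B\|_F^2\le\kappa n,\tag{7}$$

with at most $5r$ columns in each panel. Merging the panels in pairs would multiply the mass bound by $\kappa$ at each level. We avoid this by redistributing the candidates before discarding any of them.

In Sections 4.1–4.3, let $D=\log P_c\ge1$. In an *exchange*, each panel may send $O(k)$ vectors of length $m$ and $O(k^2)$ scalars to another panel, along a fixed permutation. It may also form the Gram matrix of $O(k)$ vectors that it holds. A sum, maximum, prefix sum or broadcast of such data over all panels takes $O(D)$ exchanges.

### 4.1 Mixing the candidates

There are $d=2\cdot8^6$ explicit permutations of the panels whose average permutation matrix $M$ satisfies

$$\|Mx\|\le\tfrac12\|x\|\quad\text{whenever }\textstyle\sum_ix_i=0.\tag{8}$$

Indeed, the Margulis–Gabber–Galil graph on $\mathbb Z_q^2$ is given by eight permutations and satisfies this inequality with constant $5\sqrt2/8$ [16, Theorem 8.2]. Take all products of six of these permutations. If $P_c=q^2$, list each product twice. If $P_c=2q^2$, combine each with both translations of $\mathbb Z_2$.

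For a family $H=(H_i)$ of matrices indexed by the panels, put $\|H\|_{\rm av}^2=P_c^{-1}\sum_i\|H_i\|_F^2$. The next proof compares the movement of indivisible tokens with exact averaging, as in the analysis of discrete load balancing [19]. Here each token carries a rank-one matrix.

**Lemma 6.** *Let $W\ne0$ have at most $5r$ columns in each panel, of length $m$ or at most $r$. Let $c$ be a price vector and $G=WW^T$. In $O(D)$ exchanges, each panel $i$ obtains a selection $\Omega^i$ with $O(k)$ columns, together with $W\Omega^i$. Each $\Omega^i$ inflates $c$ by 4, and the matrices $H_i=W\Omega^i(W\Omega^i)^T$ satisfy*

$$P_c^{-1}\sum_iH_i=G,\qquad\|H-G\|_{\rm av}\le\operatorname{tr}G/\sqrt r .$$

*Proof.* **Tokens.** Put $\ell=72dr$. Pad the list of columns of each panel to length $\ell$ with zero columns of price zero, which are dropped at the end. Let $N=\ell P_c$, denote the columns by $x_j$, and put $p_j=\frac12(\|x_j\|^2/\operatorname{tr}G+c_j/|c|)$. Set $\nu_j=\lfloor Np_j\rfloor+1$, and increase the last of these integers so that their sum is $2N$.

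Column $j$ gives $\nu_j$ tokens, each representing the selection column $\sqrt{P_c/\nu_j}\,e_j$. A token has price at most $2|c|/\ell$. Its matrix $z=(P_c/\nu_j)x_jx_j^T$ satisfies

$$\|z\|_F\le\zeta:=2\operatorname{tr}G/\ell .$$

Any assignment of $2\ell$ tokens to each panel therefore has the required inflation and the required mean.

**Initial assignment.** Number the tokens in column order by a prefix sum, and assign consecutive runs of $2\ell$ tokens to consecutive panels. Every original list gives at least $\ell$ tokens. Hence an aligned group of $2^s$ panels needs at most $2^{s+1}+1$ consecutive lists.

For $s=D,D-1,\dots,0$, maintain the following invariant: if such a group needs the list of panel $a$, then its member with index congruent to $a$ modulo $2^s$ holds that list. This is true for $s=D$, and it requires at most three lists per panel. Passing from $s$ to $s-1$ only requires sending lists to the panel whose index differs in the bit of weight $2^{s-1}$. Lists travel with their multiplicities and token numbers. The assignment thus takes $O(D)$ exchanges.

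**One mixing step.** Take $g\in\{2,d\}$ permutations of the panels, with average matrix $M'$. Each panel divides its tokens into $g$ equal parts and sends one part along each permutation.

To form the parts, process the tokens in batches of $g$. Let $\tilde z_1,\dots,\tilde z_g$ be the matrices of a batch minus their mean. Let $y_a$ be the current sum of part $a$ minus the mean of the part sums. Assign the batch by the cyclic shift $s$ that minimizes $\sum_a\|y_a+\tilde z_{a+s}\|_F^2$. The cross terms average to zero over $s$, so $\sum_a\|y_a\|_F^2$ increases by at most $g\zeta^2$. At the end it is at most $2\ell\zeta^2$. All the required inner products come from one Gram matrix.

Each panel receives $g$ parts. By Cauchy–Schwarz, the step replaces $H$ by $M'H+\xi$, where

$$\|\xi\|_{\rm av}\le\eta:=\sqrt{2d\ell}\,\zeta .$$

**Schedule.** First make $D$ steps with $g=2$, using the identity and the flip of one index bit, once for each bit. The corresponding matrices $M'$ are contractions, and their product is exact averaging. After these steps, $\|H-G\|_{\rm av}\le D\eta$.

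Then make $\lceil\log D\rceil$ steps with the permutations in (8). The family $H-G$ always has mean zero, so each step changes a bound $e$ on its norm to $e/2+\eta$. The final bound is $3\eta$, and $9\eta^2=72d(\operatorname{tr}G)^2/\ell=(\operatorname{tr}G)^2/r$. □

### 4.2 QRWP algorithm

Mixing controls only a Frobenius norm, so a sample may still miss some directions. The algorithm reduces their number to at most $r/D^2$. In a space of that dimension, a tournament with $O(k)$ candidates loses only a constant factor over all $D$ levels.

**Algorithm 2** QRWP

**Require:** $A$ on a $P_r\times P_c$ grid with $P_c\ge2$, rank $k$

1. Compute $B=A\Omega_B$ as in (7), and set $c=\gamma^2(\Omega_B)$.
2. Apply Lemma 3 to $B^T$, on a binary tree over the panels, to get $BB^T=FF^T+\Delta$ and $\tau=\operatorname{tr}\Delta$. Let $U$ be an orthonormal basis of $\operatorname{range}F$. Put $V=(U^TBB^TU)^{-1/2}U^TB$ and $E_0=B-UU^TB$.
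3. If $\tau>0$, apply Lemma 6 to $W=(FF^T+\frac\tau rI)^{-1/2}B$ with prices $c$. Let $\Omega_0$ be the selection that maximizes $t(W\Omega^i)$.
4. Apply Lemma 6 to $V$ with prices $c$ and $\gamma^2(E_0)$. Put $h=1+\lceil\log D\rceil$ and repeat the following $h$ times: each panel sends its selection along the $d$ permutations, concatenates the received selections scaled by $d^{-1/2}$, and reduces the selected columns of $V$ by Lemma 2 with parameter $h$. Reduce once more with parameter 1. Among the results, choose $\Omega_1$ so that $V\Omega_1\Omega_1^TV^T$ has the fewest eigenvalues below $1/2$.
5. Rotate the rows of $V$ to diagonalize this matrix. Split them into $V_1$, for eigenvalues at least $1/2$, and $V_2$, for the others. Put $X_1=(V_1\Omega_1)^+V_1$ and $E_1=E_0(I-\Omega_1X_1)$.
6. Run a binary tournament on the columns of $V_2$. At each internal node use Lemma 2 with parameter $D$, with the combined prices $c$, $\gamma^2(X_1)$ and $\gamma^2(E_1)$. Call the result $\Omega_2$. Put $X_2=(V_2\Omega_2)^+V_2$ and $\Theta=I-\Omega_2X_2$.
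7. Apply Lemma 4 with
$$C=B[\Omega_0,\Omega_1,\Omega_2],\qquad X=[0;\,X_1\Theta;\,X_2],\qquad E=E_1\Theta .$$

**Ensure:** indices of $k$ columns of $A$

In steps 4 and 6, the prices are combined once, at the start, and are inherited afterwards. If $\tau=0$, or if one of $V,V_1,V_2$ has no rows, the corresponding selection or term is empty or zero.

### 4.3 Spectrum preserving and kernel approximation properties of QRWP

**Theorem 3.** *In Algorithm 2, $C$ consists of $O(k)$ weighted columns of $A$ with mass $O(n)$, and (4) holds with an absolute constant $\theta$. Hence, if $\operatorname{rank}A\ge k$, the output satisfies $\rho=O(kn)$.*

*Proof.* Since $BB^T\succeq FF^T$, the matrix $V$ is well defined. It has at most $r$ orthonormal rows, its row space contains that of $B-E_0$, and $\|E_0\|_F^2=\operatorname{tr}((I-UU^T)\Delta)\le\tau$.

**The tail.** Suppose $\tau>0$, and put $\lambda=\tau/r$ and $G=WW^T$. From $\Delta\preceq\lambda I$ we get $G\preceq I$. In an eigenbasis of $FF^T$, let $\phi_i$ be its eigenvalues and let $\delta_i\in[0,\lambda]$ be the diagonal entries of $\Delta$. Then

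$$\operatorname{tr}G=\sum_i\frac{\phi_i+\delta_i}{\phi_i+\lambda}\ge\sum_i\frac{\delta_i}\lambda=r .$$

It follows that $\|G\|_F\le\sqrt{\operatorname{tr}G}\le\operatorname{tr}G/\sqrt r$. By (3) and Lemma 6, the average of $t(W\Omega^i)$ is at least $(1-2\sqrt{k/r})\operatorname{tr}G\ge r/2$. Since $FF^T+\lambda I\succeq\lambda I$,

$$t(C)\ge t(B\Omega_0)\ge\lambda\,t(W\Omega_0)\ge\tau/2.\tag{9}$$

The conclusion $t(C)\ge\tau/2$ is trivial when $\tau=0$.

**The selection $\Omega_1$.** In step 4, Lemma 6 gives matrices $H_i$ with mean $I$ and $\|H-I\|_{\rm av}^2\le r$. Concatenation with the scaling $d^{-1/2}$ applies $M$ to this family. Lemma 2 can only increase each member in the semidefinite order. Thus the final matrix of panel $i$ dominates $(M^hH)_i$, and has at most $4\|(M^hH)_i-I\|_F^2$ eigenvalues below $1/2$. By (8), the average of this bound is at most $4^{1-h}r\le r/D^2$. So $V_2$ has at most $r/D^2$ rows.

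Averaging does not increase the largest inflation factor. The combined price is inflated by 4 in Lemma 6, by $(4^{1/h})^h$ in the repeated reductions, and by 4 in the last one. Hence $\Omega_1$ has at most $4r$ columns and inflates $c$ and $\gamma^2(E_0)$ by 128. Also $\|X_1\|_2^2\le2$, so

$$\|X_1\|_F^2\le2r,\qquad\|E_1\|_F\le\|E_0\|_F+\sqrt2\,\|E_0\Omega_1\|_F\le17\sqrt\tau.\tag{10}$$

**The selection $\Omega_2$.** Each internal node in step 6 keeps at most $4(r/D^2)D^2=4r$ columns. The combined price is inflated by $(4^{1/D})^D=4$, so each of the three price vectors is inflated by 12. Moreover, $V_2\Omega_2\Omega_2^TV_2^T\succeq I$. This gives $\|X_2\|_2\le1$, $\|X_2\|_F^2\le r$, and

$$\|T\Theta\|_F\le(1+\sqrt{12})\|T\|_F\qquad\text{for }T=X_1\text{ and }T=E_1.\tag{11}$$

**The factorization.** We have $V_1\Omega_1X_1=V_1$. The rotation in step 5 makes $V_2\Omega_1\Omega_1^TV_1^T=0$, so $V_2\Omega_1X_1=0$. Finally, $V_2\Theta=0$. Therefore $V(I-\Omega_1X_1)\Theta=0$, and

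$$B(I-\Omega_1X_1)\Theta=E_0(I-\Omega_1X_1)\Theta=E .$$

Expanding the left side gives $B=B\Omega_1X_1\Theta+B\Omega_2X_2+E=CX+E$. By (9)–(11), $\|X\|_F^2=O(k)$ and $\|E\|_F^2=O(\tau)=O(t(C))$.

The mass of $\Omega_B[\Omega_0,\Omega_1,\Omega_2]$ is at most $(4+128+12)\kappa n$. Lemma 4 completes the proof. □

### 4.4 A variant for large blocks

When the blocks are large, many panels can be merged at once. To *merge $g$ panels*, the processors that hold the same rows in these panels perform an all-to-all. Each ends with a $1/g$ share of those rows, for all the candidates of the $g$ panels. They also share the indices and weights. This forms one panel with $g$ times as many processors, which applies Theorem 2 with the weights as prices. Zero rows are added when needed for divisibility.

**Algorithm 3** QRWP for large blocks

**Require:** $A$ on a $P_r\times P_c$ grid, rank $k$, $0<\varepsilon\le1$

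1. Compute (7).
2. Merge the panels in groups of $g$, where $g$ is the least power of two with $g\ge\log P$.
3. Until one panel remains, merge in groups of $g$, where $g$ is the least power of two with $g\ge P^{\varepsilon/2}$.
4. Apply Lemma 4 to the remaining candidates, with $B=C$, $X=I$ and $E=0$.

**Ensure:** indices of $k$ columns of $A$

A group size is always capped by the number of remaining panels. If $P_c=1$, steps 2 and 3 are omitted.

Theorem 2 is applied at most $2+\lceil2/\varepsilon\rceil$ times in succession. The final candidates therefore cover $A$ and have mass at most $\kappa^{2+\lceil2/\varepsilon\rceil}n$. Lemma 4 applies with $\theta=500$ and gives

$$\rho\le2000\,\kappa^{2+\lceil2/\varepsilon\rceil}kn.\tag{12}$$

## 5 Parallel cost of QRWP

### 5.1 Messages and words

*Proof of Theorem 1.* Suppose first that $n\ge2k$, so that $kn\le2k(n-k)$. For (a), use Algorithm 2, or Algorithm 3 with $\varepsilon=1$ if $P_c=1$. For (b), use Algorithm 3. The accuracy follows from Theorem 3, (12) and Lemma 1.

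In both algorithms, step 1 costs $O(\log P_r)$ messages and $O(k\bar n+k^2\log^2P_r)$ words. If $P_c=1$, only one further Gram matrix of order $O(k)$ is needed.

**Cost of Algorithm 2.** Scalars are replicated within each panel, and linear combinations of its columns are local. An exchange therefore costs $O(1+\log P_r)$ messages and $O(k\bar m+k^2(1+\log P_r))$ words. Steps 2–7 need $O(D)$ exchanges in total:

- Each shrink in step 2 is obtained from a Gram matrix of order $O(k)$. After $F$ is broadcast and $U^TBB^TU$ is summed, each panel forms its own columns of $V$, $E_0$ and $W$. A column of $W$ is a combination of the corresponding column of $B$ and the columns of $F$.
- Each use of Lemma 6 takes $O(D)$ exchanges.
- Each repetition in step 4 sends $O(kh^2)$ vectors of length at most $r$. All repetitions together take $O(h^3)=O(D)$ exchanges.
- Each level of step 6 sends $O(k^2)$ scalars.
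- Once a selection is known, its $O(k)$ columns in any of the matrices involved are collected by a sum over the panels. Each panel can then form its own columns of $X_1,E_1,X_2,X,E$. One more sum gives $XX^T$ and $\|E\|_F^2$.

This proves the counts in (a).

**Cost of Algorithm 3.** Suppose each processor holds $m'$ rows. An all-to-all among $g$ processors can be done directly, with $g-1$ messages and $O(k(m'+g))$ words. It can also be done on a butterfly, with $\log g$ messages and $O(k(m'+g)\log g)$ words.

In step 2, use the direct method, at a cost of $O(\log P)$ messages and $O(k\bar m+k\log P)$ words. If more than one panel remains, then $m'\le\bar m/\log P+1$ from this point on. In step 3, use the butterfly. Including Theorem 2, each merge costs $O(\log P)$ messages and

$$O\big(k\bar m+kg\log P+k^2g+k^2\log^2P\big)=O_\varepsilon\big(k\bar m+k^2P^\varepsilon\big)$$

words. There are $O(1/\varepsilon)$ merges, followed by one Gram matrix computation. Since $k^2P^\varepsilon\le k(\bar m+\bar n)$, the counts in (b) follow.

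**The case $n<2k$.** Gather all columns in one panel, form $A^TA$, and apply strong RRQR with parameter 2 to its square root. The algorithm of [15] bounds each of the $k(n-k)$ quantities

$$(R_{11}^{-1}R_{12})_{ij}^2+\|e_i^TR_{11}^{-1}\|^2\|R_{22}e_j\|^2$$

by 4, and their sum is $\rho$. This takes $O(\log P)$ messages and $O(k^2\log P)$ words, plus $O(k\bar m)$ words if $P_c>1$.

**The factors.** Collect the selected columns along the processor rows, orthogonalize them using their Gram matrix, and sum the contributions to $Q_1^TA$ along the processor columns. With recursive halving, this takes $O(\log P)$ messages and $O(k\bar n+k^2\log P)$ words, plus $O(k\bar m)$ words if $P_c>1$. These costs are within both sets of bounds. □

### 5.2 Lower bounds

A lower bound on real words needs a restriction that prevents packing many numbers into one. Call a deterministic algorithm *admissible* if it runs on every input with a fixed schedule, every processor outputs the same set $S$ of $k$ indices, and all messages and outputs are semialgebraic functions of the local block and the words received. Bounded computations with arithmetic, comparisons, square roots and SVDs have this form, for a semialgebraic choice of singular vectors. Our algorithms are admissible.

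The proof below combines the equality argument of communication complexity [21] with dimension counting for real messages, in the spirit of [1]. Related bounds for rank estimation appear in [22].

**Theorem 4.** *Let $\bar m,\bar n>k$. Suppose an admissible algorithm returns $k$ independent columns whenever $\operatorname{rank}A\ge k$, as (2) requires for any finite $f$. Then $\#\text{messages}\ge\log P$, and*

$$2\cdot\#\text{words}\ge(k-1)(\bar n-2k+1)\quad\text{if }P_r\ge2,$$
$$2\cdot\#\text{words}\ge(k-2)(\bar m-k+1)\quad\text{if }P_c\ge2.$$

*In particular, $\#\text{words}=\Omega(k(\bar m+\bar n))$ when $k\ge3$, $P_r,P_c\ge2$ and $\bar m,\bar n\ge4k$.*

*Proof.* After $T$ rounds, the output of a processor depends on at most $2^T$ blocks. Let $S_0$ be the output on the zero matrix. In any block we can place $I_k$ in a set of columns different from $S_0$, and the output must then change. Hence $2^T\ge P$.

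For the word bounds we may assume $k\ge2$. Let $P_r\ge2$. Define $A(X,Y)$ by placing $[I_{k-1}\ X]$ and $[I_{k-1}\ Y]$ in the first $k-1$ rows of blocks $(1,1)$ and $(2,1)$, with zeros elsewhere. This matrix has rank at least $k$ whenever $X\ne Y$.

Let $\chi(X)$ list the words sent and received by processor $(1,1)$ on input $A(X,X)$. It is a semialgebraic function with at most $2\cdot\#\text{words}$ coordinates. There are finitely many possible outputs, so the output on $A(X,X)$ equals a fixed set $S$ on some semialgebraic set $\mathcal X$ of full dimension $(k-1)(\bar n-k+1)$.

Suppose $X,Y\in\mathcal X$ and $\chi(X)=\chi(Y)$. By induction on the rounds, on input $A(X,Y)$ processor $(1,1)$ behaves as on $A(X,X)$, and all other processors behave as on $A(Y,Y)$. The output is therefore $S$. If $X$ and $Y$ also agree in the columns indexed by $S$, then the selected columns have rank at most $k-1$, which forces $X=Y$.

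Thus $\chi$, together with at most $k(k-1)$ entries of $X$, is injective on $\mathcal X$. An injective semialgebraic map preserves dimension [23, Section 2.8]. This gives the first word bound.

For $P_c\ge2$, place $[I_{k-1};X]$ and $[I_{k-1};Y]$ in the first $k-1$ columns of blocks $(1,1)$ and $(1,2)$. Define $\chi$, $S$ and $\mathcal X$ as before. Now $\mathcal X$ has dimension $(k-1)(\bar m-k+1)$.

Either $S$ contains a column that is always zero, or, by the pigeonhole principle, it contains the $i$th column of both blocks for some $i<k$. In the first case choose any $i<k$. In both cases, $\chi(X)=\chi(Y)$ and $Xe_i=Ye_i$ make the selected columns of $A(X,Y)$ dependent, and so force $X=Y$. Hence $X\mapsto(\chi(X),Xe_i)$ is injective on $\mathcal X$, which gives the second word bound. □

## 6 Conclusion

In exact arithmetic, QRWP attains the singular value bounds of sequential strong RRQR up to an absolute constant. Its communication is of the order of QRTP, plus $O(k\bar n)$ words. When $\bar m+\bar n\ge kP^\varepsilon$ for fixed $\varepsilon$, and under the hypotheses of Theorem 4's last statement, the problem has complexity $\Theta(\log P)$ in messages and $\Theta(k(\bar m+\bar n))$ in words, and one algorithm attains both. We leave open whether $O(\log P)$ messages are possible with the word count of Theorem 1(a) for all block sizes, and whether the same guarantees can be reached with $O(mnk/P)$ leading order arithmetic.
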